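# Which Pairwise Potentials Can Be Minimized via Baker's Technique?

Claude

*Autonomous unpublished manuscript*

## Abstract

Baker's technique maximizes every nonnegative pairwise energy on a planar graph to within $1-\epsilon$, while minimization is in general inapproximable. We determine which families of edge potentials can be minimized when vertex potentials are arbitrary and the labels at each end of an edge may be renamed. The answer depends only on where the potentials vanish: the zero sets must be *0/1/all relations*. For weighted constraints of this kind on $q$ labels, we give a randomized efficient polynomial-time approximation scheme (EPTAS) on planar graphs. It takes time $2^{\tilde O(\epsilon^{-1}\log q)}$ times a fixed polynomial, and its dependence on $\epsilon$ is nearly optimal. It covers Potts models, unique games with vertex costs, and all two-label energies. For general potentials with such zero sets, we give a quasi-polynomial-time scheme on $H$-minor-free graphs. Every other family is NP-hard to approximate within any factor, even on planar graphs.

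## 1 Introduction

### 1.1 The Model

Let $G$ be a graph on a set $V$ of $n$ vertices. Each vertex $v$ has a potential $\psi_v:[q]\to\mathbb Q_{\ge0}$. Each edge $uv$ carries any number of *terms* $c$, with potentials $\psi_c:[q]^2\to\mathbb Q_{\ge0}$. We want to minimize
$$E(\sigma)=\sum_v\psi_v(\sigma_v)+\sum_{c\text{ on }uv}\psi_c(\sigma_u,\sigma_v)$$
over configurations $\sigma\in[q]^V$. We write $\mathrm{OPT}$ for the minimum and $N$ for the input size.

Wang (2014) gave approximation schemes for maximizing such energies, and showed by a reduction from coloring that minimization has none. The maximization theorem does not care how each vertex names its labels. We ask how much of it survives for minimization if this freedom is kept.

Call a finite family $\Gamma$ of nonnegative $q\times q$ matrices *renamable* if it is closed under permuting rows and, independently, columns. In $\mathrm{Min}(\Gamma)$, every $\psi_c$ is a positive multiple of a member of $\Gamma$, and the vertex potentials are arbitrary. For which renamable $\Gamma$ does $\mathrm{Min}(\Gamma)$ have an approximation scheme on planar graphs?

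A term is *violated* when its value is positive. Its *weight* is $w_c=\max\psi_c$. It is a *constraint* if it takes only the values $0$ and $w_c$. Labels $a$ and $b$ at its two ends are *partners* if $\psi_c(a,b)=0$.

**Definition 1.1** (Cooper, Cohen and Jeavons, 1994). A label at one end of a term is *free* if it is a partner of every label at the other end that has a partner. The term is *0/1/all* if every label, at either end, is free or has at most one partner.

The following models consist of 0/1/all constraints, and they may be mixed in one instance.

**Computer Vision:** The Potts energy has arbitrary data terms and edge terms $w\cdot[\sigma_u\ne\sigma_v]$. It has a 2-approximation (Kleinberg and Tardos, 2002). Its special case multiway cut has a PTAS on planar graphs (Bateni et al., 2012).

**Unique Games:** Each term asks that $\sigma_v=\pi(\sigma_u)$ for a permutation $\pi$. On minor-free graphs, Alev and Lau (2017) obtained a constant ratio when the permutations are cyclic shifts.

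**Two-fans:** Each term asks that $\sigma_u=a$ or $\sigma_v=b$. For $q=2$ this is Min 2CNF Deletion, which has ratio $O(\sqrt{\log n})$ on general graphs (Agarwal et al., 2005). Every nonnegative $2\times2$ potential is a sum of at most four weighted two-fans. This includes the frustration energy of the Edwards–Anderson model in arbitrary external fields.

### 1.2 Main Results

**Theorem 1.2.** Let $G$ be planar, and let every term be a 0/1/all constraint. Let $0<\epsilon\le1/8$ and $\lambda=\epsilon^{-1}\log_2q$. A randomized algorithm finds, with probability at least $2/3$, a configuration of energy at most $(1+\epsilon)\mathrm{OPT}$ in time $2^{O(\lambda\log^2\lambda)}N^{O(1)}$. The implied constants are absolute.

Planar vertex cover is a special case. So under the randomized exponential time hypothesis, the factor $2^{\tilde O(1/\epsilon)}$ cannot be improved to $2^{O(\epsilon^{-s})}$ for any $s<1$ (Marx, 2007).

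**Theorem 1.3.** Fix a graph $H$ and a finite family $\Gamma$ of 0/1/all potentials, not necessarily constraints. On $H$-minor-free graphs, $\mathrm{Min}(\Gamma)$ has a deterministic $(1+\epsilon)$-approximation running in time $N^{O(\epsilon^{-1}\log^2N)}$.

With two labels we can allow potentials of either sign.

**Corollary 1.4.** Let $G$ be planar, let $q=2$, and let the potentials be arbitrary rationals. Let $\mathrm{LP}$ be the value of the local-polytope relaxation. A configuration with $E(\sigma)\le\mathrm{OPT}+\epsilon(\mathrm{OPT}-\mathrm{LP})$ can be found in randomized time $2^{\tilde O(1/\epsilon)}N^{O(1)}$.

Indeed, an optimal dual solution writes $E-\mathrm{LP}$ as a sum of nonnegative potentials on the same graph (Werner, 2007), and Theorem 1.2 applies.

The next theorem completes the classification.

**Theorem 1.5.** If a renamable family $\Gamma$ has a member that is not 0/1/all, then deciding whether $\mathrm{OPT}=0$ in $\mathrm{Min}(\Gamma)$ is NP-hard on planar graphs.

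*Proof.* Some label $a$ has two partners $b_1,b_2$, and is not a partner of a label $b_3$ that has a partner $a'$. Vertex potentials can restrict the ends $u,v$ of the term to $\{a,a'\}$ and $\{b_1,b_2,b_3\}$. We use one Boolean vertex per variable, and one three-label vertex per clause that selects a literal.

Suppose that $a'$ is a partner of neither $b_1$ nor $b_2$. Then the term says $\sigma_u=a'\Leftrightarrow\sigma_v=b_3$. Renamed copies say that a literal is true exactly when it is selected. This encodes planar 1-in-3-SAT, which is NP-hard (Dyer and Frieze, 1986).

Otherwise, say $a'$ is a partner of $b_2$. On $\{a,a'\}\times\{b_2,b_3\}$ the term forbids exactly one pair, so all 2-clauses are available. Subdivide each clause–variable edge by a Boolean vertex $u$. One renamed copy forces $\sigma_u=a'$ when the literal is selected, and permits $\sigma_u=a$ otherwise. A 2-clause says that $\sigma_u=a'$ implies the literal. This encodes planar 3-SAT, which is NP-hard (Lichtenstein, 1982). ∎

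Thus a renamable family of constraints either has a randomized EPTAS on planar graphs or is NP-hard to approximate there within any factor.

Cooper, Cohen and Jeavons (1994) found the same dividing line for satisfiability on general graphs, and Theorem 1.5 is a planar form of their hardness result. Fulla and Živný (2017) classified the *exact* complexity of planar problems with arbitrary vertex potentials.

For approximation, Fox-Epstein et al. (2015) and Li et al. (2016) showed that three labels suffice for planar inapproximability. Li et al. left open even a constant ratio for two labels. Mezei et al. (2020) extended Baker's technique to minimization under a monotonicity-type condition on the potentials. Le (2026) embeds undirected minor-free metrics into treewidth $O(\epsilon^{-1}\log n)$. That route gives running times of the form $n^{O(1/\epsilon)}$, and it does not address the one-way implications of two-fans.

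### 1.3 Content Organization

Section 2 sets up the tools. Section 3 develops the layering, and a way to guess the labels on a path with few bits. Section 4 proves Theorems 1.2 and 1.3.

## 2 Preliminaries

We scale all potentials to integers. For $R\subseteq V$, the sets $N(R)$ and $N[R]$ are its open and closed neighborhoods. The energy $E_R$ counts the vertex potentials in $R$ and the terms with an end in $R$. For a partial labeling $\pi$, we write $\sigma\leftarrow\pi$ for $\sigma$ overwritten by $\pi$. Functions on vertices extend to sets by summation. From now on all terms are 0/1/all.

### 2.1 Reference configuration

Our algorithms improve a given configuration $y$. The *mass* $m(v)$ is $\psi_v(y_v)$ plus the weight of the terms at $v$ that $y$ violates.

Let $c$ be a term on $uv$ that $y$ satisfies. If $y_v$ is not free, then $c$ gives an *arc* $u\to v$ of weight $w_c$. So a term gives at most two arcs. Let $\partial^-Z$ and $\partial^+Z$ be the weights of the arcs entering and leaving $Z$, and put
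$$\kappa(Z)=m(Z)+\partial^-Z.$$

A *length function* $\ell$ assigns a number in $[0,1]$ to each term, and hence to its arcs. Let $\mathrm{vol}_\ell(v)$ be the sum of $w_c\ell_c$ over the arcs with head $v$. We write $\ell^\sigma$ for the indicator of the terms that $\sigma$ violates.

A single vertex counts as a directed path. A *run* of $\sigma$ is a directed path on which $\sigma$ either equals $y$ everywhere, or differs from $y$ everywhere and violates no arc.

**Lemma 2.1.** The labels on a run are determined by the first one. If $\sigma$ violates $s$ arcs on $p$ directed paths, counted with multiplicity, then these paths split into at most $2(p+s)$ runs. Its labels on them therefore lie in a computable list of size at most $(nq)^{2(p+s)}$.

*Proof.* On an arc $u\to v$, the only partner of $y_v$ is $y_u$. So a label $a\ne y_u$ at $u$ is not free. It has at most one partner, and that partner is not $y_v$. This proves the first claim.

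It also shows that a directed path with no violated arc is a run equal to $y$ followed by a run different from $y$, either possibly empty. To form the list, guess the last vertex and first label of each run. ∎

**Lemma 2.2.** Let $\sigma'=\sigma\leftarrow y|_Z$.

1. $E(\sigma')\le E(\sigma)+\kappa(Z)+\sum_{c\text{ meeting }Z}w_c\ell^\sigma_c$.
2. If all terms are constraints, then $E(\sigma')\le E(\sigma)+\kappa(Z)-\frac12\mathrm{vol}_{\ell^\sigma}(Z)$.

*Proof.* The mass $m(Z)$ pays for the new vertex potentials, and for the terms meeting $Z$ that $y$ violates. The other terms inside $Z$ now cost nothing, and $\partial^-Z$ pays for those that give an entering arc. In all these cases the old cost is saved. For constraints, this saving is at least $\frac12\mathrm{vol}_{\ell^\sigma}(Z)$.

Each remaining term meeting $Z$ has one end $v\in Z$, with $y_v$ free. It gives no arc with head in $Z$. If $\sigma'$ violates it, then the label at its other end has no partner, so $\sigma$ violated it too. ∎

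### 2.2 Tree decompositions

A *root path* of a rooted forest joins a vertex to its root. For any nonnegative vertex weights, every tree decomposition has a *balanced* bag: deleting it leaves components of at most half the total weight. We use the standard tree–cotree decomposition (Eppstein, 2000; Dujmović et al., 2017).

**Lemma 2.3.** Given a connected graph embedded with Euler genus $g$, and any rooted spanning tree, one can compute in polynomial time a tree decomposition in which each bag is covered by $2g+3$ root paths.

To construct it, triangulate and take a spanning tree of the dual that avoids the given tree. This leaves $g$ edges over. The bag of a face consists of the root paths of its three vertices and of the ends of those $g$ edges.

### 2.3 Minimax

The next lemma is the usual ellipsoid form of the minimax principle (cf. Carr and Vempala, 2002). Le (2026) also uses minimax to obtain random separators.

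**Lemma 2.4.** Let $\mathcal L$ be a nonempty polytope of length functions with a polynomial-time separation oracle. Suppose a polynomial-time procedure maps each $\ell\in\mathcal L$ to a linear function $\Phi$ with $\Phi(\ell)\le a$. Assume that all these functions and inequalities have polynomial bit size, independent of $\ell$. Then in polynomial time we can find a distribution on outputs of the procedure such that $\mathbb E\,\Phi(\ell')\le a+1$ for all $\ell'\in\mathcal L$.

*Proof.* No $\ell\in\mathcal L$ satisfies $\Phi(\ell)\ge a+1$ for all possible outputs $\Phi$, and the procedure completes a separation oracle for this infeasible system. The ellipsoid method finds an infeasible subsystem of polynomial size. By Farkas' lemma, a convex combination of its functions $\Phi$ is below $a+1$ throughout $\mathcal L$. ∎

## 3 Baker's Technique for Minimization

Baker's technique (1994) discards a layer of the graph. We cannot afford this, since one term may weigh far more than $\mathrm{OPT}$. Instead we reset to $y$ a ring of small $\kappa$, and separate what remains by directed paths whose labels we guess.

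This alone gives quasi-polynomial time, because each of $\log n$ levels of recursion may lose only an $\epsilon/\log n$ fraction. Two further ideas give the EPTAS.

* We work inside a cheap ring that encloses no other cheap ring that we can find. There the layers decay geometrically, so only $O_\epsilon(\log\log n)$ of them matter.
* Outside the first layer, a run can be guessed accurately enough with $O_{\epsilon,q}(\log\log n)$ bits, independently of the labels on the boundary.

Removing dense parts first recalls Bartal et al. (2012). Keeping several random separators in one dynamic program follows Cohen-Addad et al. (2021).

### 3.1 Layers

We adapt the alternating layers of Thorup (2004). Let $G$ be connected, let $\emptyset\ne U_0\subseteq V$, and let $\ell$ be a length function, with directed distance $\mathrm{dist}$. Define
$$U_{3j+1}=\{v:\mathrm{dist}(U_{3j},v)\le1\},\quad U_{3j+2}=N[U_{3j+1}],\quad U_{3j+3}=\{v:\mathrm{dist}(v,U_{3j+2})\le1\}.$$
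Put $W_j=V\setminus U_{3j}$, $L_j=W_j\setminus W_{j+1}$ and $\nu=m+\mathrm{vol}_\ell$.

**Lemma 3.1.** The following can be computed in polynomial time.

1. A spanning forest rooted at $U_0$ in which each root path meets each $L_j$ in at most three *segments*, each a directed path of length at most 1.
2. Sets $W_{j+1}\subseteq X_j\subseteq N[X_j]\subseteq Y_j\subseteq W_j$ with $\partial^+X_j\le\mathrm{vol}_\ell(L_j)$ and $\partial^-Y_j\le\mathrm{vol}_\ell(L_j)$. In particular, $\kappa(Y_j\setminus X_j)\le2\nu(L_j)$. If $G[U_0]$ is connected, then so is $G-X_j$.

*Proof.* For (1), attach each $U_{i+1}\setminus U_i$ to $U_i$ by a shortest-path forest or by single edges.

For (2), choose $\theta,\theta'$ uniformly in $[0,1]$, and let
$$Y_j=\{v:\mathrm{dist}(U_{3j},v)>\theta\},\qquad X_j=\{v:\mathrm{dist}(v,U_{3j+2})>\theta'\}.$$
Since $X_j$ avoids $N[U_{3j+1}]$, the set $N[X_j]$ avoids $U_{3j+1}$ and lies in $Y_j$. The other inclusions and the connectivity are immediate.

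An arc of $c$ enters $Y_j$ with probability at most $\ell_c$, and then its head is in $U_{3j+2}\setminus U_{3j}$. It leaves $X_j$ with probability at most $\ell_c$, and then its head is in $U_{3j+3}\setminus U_{3j+1}$. Both sets lie in $L_j$. Take the best $\theta$ and $\theta'$. ∎

### 3.2 Guessing runs with few bits

In this subsection all terms are constraints. We move constant terms into the vertex potentials, so every term can be satisfied.

For a partial labeling $\pi$, let $d_c(\pi)=0$ if $\pi$ labels both ends of $c$ and satisfies it. Otherwise let $d_c(\pi)$ be the number of ends to which $\pi$ gives a label that is not free. The *defect* of $\pi$ is
$$D(\pi)=\sum_{v\in\mathrm{dom}\,\pi}\psi_v(\pi_v)+\sum_cw_cd_c(\pi).$$
This is a form of the $k$-submodular relaxation of Iwata, Wahlström and Yoshida (2016). Parts 1 and 2 below adapt their persistence and network arguments. We view labelings as sets of vertex–label pairs.

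**Lemma 3.2.**

1. $E(\sigma\leftarrow\pi)\le E(\sigma)+D(\pi)-D(\pi\cap\sigma)$.
2. For a partial labeling $A$ of $R$, we can compute
$$g_R(A)=\min\{D(\pi):A\subseteq\pi,\ \mathrm{dom}\,\pi\subseteq R\}$$
and a minimizer in polynomial time.
3. If $N[X]\subseteq Y\subseteq R$, then $g_R(\sigma|_X)\le2E_R(\sigma)+m(R)+\partial^+X+\partial^-Y$.

*Proof.* (1) Put $\sigma'=\sigma\leftarrow\pi$. The inequality is clear for vertex potentials. For a term $c$ on $uv$ we need
$$\ell_c^{\sigma'}+d_c(\pi\cap\sigma)\le\ell_c^\sigma+d_c(\pi).$$
This is an equality if neither end changes, so assume $\pi_u\ne\sigma_u$.

First let $v\notin\mathrm{dom}(\pi\cap\sigma)$, so that $d_c(\pi\cap\sigma)=0$. We may assume that $\sigma'$ violates $c$ and $d_c(\pi)=0$. Two free labels are partners, so $\pi$ does not label $v$. Since $\pi_u$ is free, $\sigma_v$ has no partner, and $\sigma$ violates $c$.

Now let $\pi_v=\sigma_v=b$. There are two cases.

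* If $\sigma'$ satisfies $c$, the left side is $0$ when $b$ is free. When $b$ is not free, the left side is $1$, and $\sigma$ violates $c$ because the only partner of $b$ is $\pi_u$.
* If $\sigma'$ violates $c$, then $v$ contributes equally to both defects. Either $\pi_u$ is not free and contributes $1$ on the right, or $b$ has no partner and $\sigma$ violates $c$.

(2) Consider sets $\Pi\subseteq R\times[q]$ that contain $A$ and no other pair over $\mathrm{dom}\,A$. Let each $(u,a)\in\Pi$ pay $\psi_u(a)$. For each term $c$ on $uv$ in which $a$ is not free, let it also pay $w_c$, unless $a$ has a partner $b$ with $(v,b)\in\Pi$. Minimizing the total is a minimum-cut problem, and the total equals $D(\Pi)$ when $\Pi$ is a partial labeling.

Now delete all pairs at vertices that have several. A term $c$ on $uv$ gains a payment only if $u$ has a single pair $(u,a)$, the label $a$ is not free, and $v$ had both its partner $b$ and another label $b'$. Then $b'$ is not free, and $(v,b')$ was paying $w_c$. So the total does not increase.

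(3) Let $\pi$ be the restriction of $\sigma$ to $X\cup\{v\in Y:\sigma_v=y_v\}$. The vertex potentials and the terms violated by $\sigma$ contribute at most $2E_R(\sigma)$ to $D(\pi)$.

Any other contributing term has exactly one end $v$ in $\mathrm{dom}\,\pi$, with $\sigma_v$ not free, and contributes $w_c$. If $y$ violates it, then $m(v)$ pays. Otherwise let $u$ be its other end.

* If $\sigma_v=y_v$, then $u\to v$ is an arc and $\sigma_u=y_u$. Hence $u\notin Y$, and the arc enters $Y$.
* If $\sigma_v\ne y_v$, then $v\in X$, $u\in Y\setminus X$ and $\sigma_u\ne y_u$. The only partner of $\sigma_v$ is $\sigma_u$, so $y_u$ is not free. Hence $v\to u$ is an arc leaving $X$. ∎

**Lemma 3.3.** Given directed paths in $R$ with vertex set $P$, an integer $K$, and $M,\eta>0$, we can compute a list of at most $(q(M/\eta+1))^K$ partial labelings $\tau$ with $P\subseteq\mathrm{dom}\,\tau\subseteq R$. The time is this bound times a polynomial.

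If the paths split into at most $K$ runs of $\sigma$ and $g_R(\sigma|_P)\le M$, then some $\tau$ in the list satisfies $E(\sigma\leftarrow\tau)\le E(\sigma)+K\eta$.

*Proof.* Start with $\tau=\emptyset$, and branch for at most $K$ rounds. In each round, take the first path not contained in $\mathrm{dom}\,\tau$, and its first vertex $v$ outside $\mathrm{dom}\,\tau$.

Guess a label for $v$, and extend it along the path as a run, as far as possible. Let $A_z$ consist of the first $z$ pairs of this run, omitting the vertices in $\mathrm{dom}\,\tau$. Guess an integer $i\in[0,M/\eta]$, and take the largest $z'$ with $\lfloor g_R(A_{z'})/\eta\rfloor=i$, abandoning the branch if there is none. Replace $\tau$ by $\tau\leftarrow\pi$, where $\pi$ attains $g_R(A_{z'})$. Output $\tau$ once it labels all of $P$.

Now fix $\sigma$ and its runs. In each round, follow the guesses $\sigma_v$ and $i=\lfloor g_R(A_z)/\eta\rfloor$, where $z$ marks the end of the run containing $v$. This $i$ is in range because $A_z\subseteq\sigma|_P$. We have $z'\ge z$, so the round finishes a run, and $K$ rounds suffice.

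Both $\pi$ and the current configuration $\sigma\leftarrow\tau$ contain $A_z$, so their intersection has defect at least $g_R(A_z)$. By Lemma 3.2(1), the round raises the energy by at most $g_R(A_{z'})-g_R(A_z)<\eta$. ∎

## 4 Graph Decompositions

### 4.1 Planar Graphs

We prove Theorem 1.2. Add a vertex $r$ with zero potential, and add edges without terms until $G$ is a triangulation. We may assume $n\ge4$. Put
$$d=\lfloor\log_2n\rfloor+1,\qquad\delta=\frac{\epsilon}{24d},\qquad t=\Big\lceil\frac{16}{\epsilon}\ln\frac3\delta\Big\rceil,\qquad K=184t,$$
$$S=(nq)^{184}\,\big(q(6K/\delta+1)\big)^K.$$

Then $\log S=O(\log(nq)+\lambda\log^2(1/\delta))$. If $\log n\le\lambda^2$, the second summand is $O(\lambda\log^2\lambda)$. Otherwise it is $O(\sqrt{\log n}\,(\log\log n)^2)$. Hence
$$S\le2^{O(\lambda\log^2\lambda)}(nq)^{O(1)}.\tag{1}$$

A *piece* is a pair $(X,Y)$ such that $N[X]\subseteq Y$, the graph $G-X$ is nonempty and connected, and
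$$\kappa(Y\setminus X)<\epsilon\,m(X).$$
A *region* is a set $R$ such that both $G[R]$ and $G-R$ are nonempty and connected. For a labeling $\beta$ of $N(R)$, let $\mathrm{opt}(R,\beta)$ be the minimum of $E_R$ subject to $\beta$.

**Lemma 4.1.** Let $R$ be a region with two nonnegative vertex weightings, and let $B>0$ satisfy $B\ge m(R)$. In time $(SN)^{O(1)}$ we can either find a piece $(X',Y')$ with $X'\subsetneq R$, or find a distribution on pairs $(Q,\Lambda)$ with the following properties.

1. $Q\subseteq R$ is a union of at most six paths, each with an end adjacent to $V\setminus R$. Each component of $G[R\setminus Q]$ has at most half of each weight.
2. $\Lambda$ is a list of at most $S$ labelings of $Q$.
3. Let $\beta$ satisfy $\mathrm{opt}(R,\beta)+m(R)\le B$. With probability at least $1/2$ the pair is *good for $\beta$*: some member of $\Lambda$ extends to a labeling of $R$ with $E_R\le\mathrm{opt}(R,\beta)+2\delta B$.

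*Proof.* Let $\mathcal L$ consist of the length functions with
$$\mathrm{vol}_\ell(R)\le2B\qquad\text{and}\qquad\mathrm{vol}_\ell(Z)\le2\kappa(Z)\ \text{ for all }Z\subseteq R.$$
It contains $0$, and separation is a minimum-cut problem.

*Decay of the layers.* Given $\ell\in\mathcal L$, apply Lemma 3.1 with $U_0=V\setminus R$. If some $(X_j,Y_j)$ is a piece, return it. It has $X_j\ne R$, because $N[X_j]\subseteq R$ and $G$ is connected.

Otherwise $m(W_{j+1})\le m(X_j)\le2\nu(L_j)/\epsilon$ for all $j$. Moreover,
$$\mathrm{vol}_\ell(W_{j+1})\le\mathrm{vol}_\ell(Y_j)\le2\kappa(Y_j)\le2m(W_{j+1})+2\nu(L_j).$$
Together these give $\nu(W_{j+1})\le(8/\epsilon)\nu(L_j)$, and so $\nu(W_j)\ge(1+\epsilon/8)\nu(W_{j+1})$. Since $\nu(W_0)\le3B$, we obtain
$$\kappa(Y_t)\le\nu(W_t)\le\delta B.\tag{2}$$

*The separator.* Contract $U_0$ to a root of weight zero, so that the forest becomes a spanning tree. Apply Lemma 2.3 with $g=0$, and take a balanced bag for each weighting. Let $Q$ be the union of the six corresponding root paths, without the root. This gives property 1.

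Call the segments of these paths in $L_0$ *shallow*, and those in $L_1,\dots,L_t$ *middle*. There are at most $18$ and $18t$ of them, respectively. The rest of $Q$ lies in $Y_t$. Define
$$\Phi(\ell')=\ell'(\text{shallow segments})+\tfrac1t\,\ell'(\text{middle segments}).$$
Then $\Phi(\ell)\le36$. Unless some call returns a piece, Lemma 2.4 gives a distribution with $\mathbb E\,\Phi\le37$ throughout $\mathcal L$.

*The list.* Enumerate the labelings of the shallow segments that have at most 184 runs. Apply Lemma 3.3 to the middle segments, with $M=6B$ and $\eta=\delta B/K$. Each combination of a shallow labeling and a listed $\tau$ gives a member of $\Lambda$: use $y$ on $Y_t$, otherwise $\tau$ where it is defined, and otherwise the shallow labeling. This gives property 2. Note that $\Lambda$ does not depend on $\beta$.

*Goodness.* Let $\sigma$ attain $\mathrm{opt}(R,\beta)$, extended arbitrarily outside $N[R]$. Resetting a subset of $R$ cannot lower its energy, so $\ell^\sigma\in\mathcal L$ by Lemma 2.2(2). By Markov's inequality, $\Phi(\ell^\sigma)\le74$ with probability at least $1/2$. In that event Lemma 2.1 gives at most 184 shallow runs and at most $K$ middle runs.

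The middle segments lie in $X_0$, and Lemma 3.2(3) gives
$$g_R(\sigma|_{X_0})\le2B+2\,\mathrm{vol}_\ell(L_0)\le6B.$$
So some listed $\tau$ raises the energy by at most $\delta B$. Resetting $Y_t$ afterwards costs at most $\delta B$ more, by (2) and Lemma 2.2(2). Both changes stay inside $R$, and the result agrees on $Q$ with a member of $\Lambda$. ∎

**Lemma 4.2.** Given a piece $(X,Y)$, a randomized algorithm running in time $(SN)^{O(1)}$ returns either a piece $(X',Y')$ with $X'\subsetneq X$, or a labeling of $X$. The probability that it returns a labeling with $E_X>\mathrm{opt}(X,y)+\epsilon\,m(X)$ is at most $1/2$.

*Proof.* *The search forest.* We build a forest of depth $20d$ whose nodes are pairs $(R,B)$. Its roots are the pairs $(R,3m(X))$, for the components $R$ of $G[X]$. A node with $B<m(R)$ is a leaf.

At every other node we apply Lemma 4.1, with weightings specified below, and stop if it returns a piece. Otherwise we draw a fresh sample $(Q,\Lambda)$ and create three kinds of children:

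* *halve:* $(R,B/2)$;
* *skip:* $(R,B)$;
* *split:* $(R',2B)$, for each component $R'$ of $G[R\setminus Q]$.

All these sets are regions. Indeed, each is a component of the complement of a connected set, namely $V\setminus X$ or $(V\setminus R)\cup Q$. A vertex lies in at most three children of a node, so there are at most $n3^{20d+1}=n^{O(1)}$ nodes.

*Boundaries.* The *parts* of a node are $V\setminus X$ and the sets $Q$ of the splits leading to it. They are disjoint and cover $N(R)$. A *corner* is a face with one vertex in $R$ and its other two vertices in different parts. The first weighting gives every vertex of $R$ weight one. The second counts the corners at each vertex.

We claim that every node has at most 24 corners. A root has none. After a split, $R'$ inherits at most half the corners of $R$. Each new corner meets $R'$, the set $V\setminus R$, and one of the at most six components of $G[Q]$. At most two faces meet three given disjoint connected sets, since three such faces would give a planar $K_{3,3}$ minor. So there are at most 12 new corners, which proves the claim.

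Because $R$ is a region, the edges leaving it form a cycle in the dual graph. Along this cycle, the part containing the outer endpoint changes only at corners. Thus at most 24 parts meet $N(R)$.

*The dynamic program.* Call $\beta$ *admissible* if it agrees with $y$ outside $X$, and agrees on each other part with a member of that part's list. There are at most $S^{24}$ admissible labelings of $N(R)$. For each one, store the best of the following labelings of $R$:

* $y|_R$;
* the entries for $\beta$ at the halve and skip children;
* each member of $\Lambda$, completed by the corresponding entries at the split children.

The boundary labelings passed to the children are admissible. We return the union of the root entries.

*Analysis.* Define
$$C(R,\beta)=\mathrm{opt}(R,\beta)+m(R)+m(X)|R|/n.$$
Since $\mathrm{opt}(R,y)\le m(R)$, the values of $C$ at the roots sum to at most $3m(X)$.

Descend from the roots, maintaining $C\le B$. If $B\ge2C$, halve. Otherwise, if the sample is good for $\beta$, split using a witnessing member of $\Lambda$. If it is not good, skip. A split loses at most $2\delta B\le4\delta C$, and the children's values of $C$ sum to at most $(1+4\delta)C\le2B$.

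Follow one vertex through this descent. It sees at most $d$ splits, since each halves $|R|$. It sees at most $d+\log_2(3n)\le3d$ halvings, since $B\ge m(X)/n$. Each sample is drawn independently of the earlier samples that determine $\beta$. So each step that is not a halving is a split with conditional probability at least $1/2$. Here we count the discovery of a piece as a success.

By Hoeffding's inequality, $16d$ such steps contain fewer than $d$ successes with probability at most $e^{-6d}\le1/(2n)$. Hence, with probability at least $1/2$, either a piece is found or the whole descent ends within the depth limit.

In the latter case, induction on $i$ shows that a visited entry with $|R|<2^i$ exceeds $\mathrm{opt}(R,\beta)$ by at most $((1+4\delta)^i-1)C$. The total error is at most $(e^{\epsilon/6}-1)\cdot3m(X)\le\epsilon\,m(X)$. ∎

*Proof of Theorem 1.2.* Given $y$, repeat the following while $m(V)>0$.

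Start from the piece $(V\setminus\{r\},V)$. Run Lemma 4.2 polynomially many times, restarting with the smaller piece whenever one is returned. After at most $n$ restarts we have a piece $(X,Y)$ and several labelings of $X$. Except with exponentially small probability, the best of them has error at most $\epsilon\,m(X)$.

Commit to this labeling on $X$, and to $y$ on $Y\setminus X$. The set $Y\setminus X$ separates $X$ from the rest of the graph. By Lemma 2.2(2), the best attainable energy therefore rises by at most
$$\kappa(Y\setminus X)+\epsilon\,m(X)\le2\epsilon\,m(X).$$

Substitute the committed labels. Terms leaving $Y$ become vertex potentials, and everything inside $Y$ becomes a constant, which we set aside. The vertices of $Y$ stay in $G$ without potentials, and any labels they receive later are ignored. The mass is now zero on $Y$. It is unchanged elsewhere, because every term leaving $Y$ had its inner end labeled by $y$.

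After at most $n$ rounds the mass is zero, and $y$ is optimal for what remains. Initially $m(V)\le2E(y)$, so we have found a configuration with
$$E(\sigma)\le\mathrm{OPT}+4\epsilon E(y).$$

Start from any $y_0$, and iterate with $\sigma$ in place of $y$. After $k$ iterations the energy is at most $(1+8\epsilon)\mathrm{OPT}+2^{-k}E(y_0)$. Polynomially many iterations make the last summand at most $\epsilon$. Energies are integers, so the energy is then at most $(1+9\epsilon)\mathrm{OPT}$. Rescaling $\epsilon$ and using (1) completes the proof. ∎

### 4.2 $H$-minor-free Graphs

We use the structure theorem of Robertson and Seymour in algorithmic form (Demaine et al., 2005). Every $H$-minor-free graph has a tree decomposition, computable in polynomial time, whose torsos have the following form for some $h=h(H)$.

After deleting at most $h$ *apices*, the torso is the union of a graph $G_0$ embedded with Euler genus at most $h$ and at most $h$ disjoint *vortices*. A vortex meets $G_0$ exactly in its *society* $u_1,\dots,u_k$, which lies in this order around an empty disc. It has a path decomposition $B_1,\dots,B_k$ of width at most $h$, with $u_i\in B_i$.

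**Lemma 4.3.** In polynomial time we can find $A\subseteq V$ with $|A|\le h$ and the following property. If $G-A$ has a component $G'$ with more than $n/2$ vertices, we also obtain a nonempty set $U_0\subseteq V(G')$. For every spanning forest of $G'$ rooted at $U_0$, we can then find $O_H(1)$ root paths whose deletion from $G'$ leaves components with at most $n/2$ vertices.

*Proof.* Take a bag that is balanced for unit weights, and let $A$ be its apices. Let $T$ be its torso restricted to $V(G')$. This is nonempty because the bag is balanced. Let $U_0$ consist of the vortex vertices in $T$, or of one vertex of $T$ if there are none.

Given the forest, join each non-root vertex of $T$ to the next vertex of $T$ on its root path. These are edges of the torso. They belong to $G_0$, since a non-root vertex lies in no vortex.

Add to $G_0$ a cycle through each society, and a new vertex $z$ adjacent to all society vertices and to $U_0\cap V(G_0)$. The Euler genus remains $O_H(1)$. Extend the star at $z$ and the edges above to a spanning tree of the component of $z$, rooted at $z$, and apply Lemma 2.3.

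Each root path contains at most one society vertex. Add $B_i$ to every bag containing $u_i$, and restrict all bags to $V(T)$. Thanks to the added cycles, this is a tree decomposition of $T$. Each bag is covered by $O_H(1)$ root paths of the given forest, because the vortex vertices are themselves roots.

Each component $F$ of $G'-V(T)$ has at most $n/2$ vertices, and its neighborhood in $G'$ is a clique of $T$. Attach $N_{G'}[F]$ as a leaf to a bag containing that clique. Orient each edge of the decomposition tree toward a side with more than $n/2$ vertices outside the adhesion set, if there is one. No edge points to a new leaf, so some old bag has no outgoing edge. The paths covering this bag are as required. ∎

*Proof of Theorem 1.3.* There is a constant $\gamma\ge1$, depending only on $\Gamma$, such that every violated term costs at least $w_c/\gamma$. Let $\epsilon\le1$, fix $d=\lfloor\log_2n\rfloor+1$ for the original graph, and put
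$$\delta=\frac{\epsilon}{10d},\qquad k=\lceil40\gamma/\delta\rceil.$$

The algorithm is recursive, and solves single vertices exactly. It tries all labelings of the set $A$ from Lemma 4.3, substitutes them, and recurses on the components with at most $n/2$ vertices. It remains to treat $G'$. Below, $E$ and $\mathrm{OPT}$ refer to the instance on $G'$.

*One improvement step.* Let $y$ have $E(y)>0$, and let $\sigma$ be optimal. Then $\ell^\sigma$ lies in
$$\mathcal L=\Big\{\ell:\sum_cw_c\ell_c\le\gamma E(y)\Big\}.$$
For $\ell\in\mathcal L$, layer $G'$ from $U_0$. The function $\nu^+(v)=m(v)+\sum_{c\ni v}w_c\ell_c$ dominates $\nu$, and its total is at most $4\gamma E(y)$. So any $k$ consecutive layers include a *light* one, with $\nu^+(L_j)\le4\gamma E(y)/k$.

Let $j^*$ be least with $|W_{j^*}|\le n/2$. Choose a light layer $b\in[j^*,j^*+k-1]$. If $j^*>k$, also choose a light layer $a\in[j^*-k-1,j^*-2]$. Let $Z$ be the union of the rings $Y_j\setminus X_j$ of the chosen layers. Then $\kappa(Z)\le16\gamma E(y)/k$.

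Apply Lemma 4.3 to the forest of Lemma 3.1. Keep the segments of its paths that lie in $L_a,\dots,L_b$. If $a$ was not chosen, keep their roots and their segments in $L_0,\dots,L_b$. We have kept at most $pk$ directed paths, for a constant $p=p(H)$. Let $Q$ be their union with $Z$.

A component of $G'-Q$ lies inside $X_b$, or outside $Y_a$, or avoids the paths of Lemma 4.3. In each case it has at most $n/2$ vertices.

The linear function
$$\Phi(\ell')=\frac{\ell'(\text{kept segments})}{pk}+\frac{k}{8\gamma E(y)}\sum_{c\text{ meeting }Z}w_c\ell'_c$$
satisfies $\Phi(\ell)\le2$. By Lemma 2.4 we obtain polynomially many sets $Q$, one of which has $\Phi(\ell^\sigma)\le3$.

For this one, Lemma 2.2(1) shows that resetting $Z$ in $\sigma$ costs at most $(16+24)\gamma E(y)/k\le\delta E(y)$. Also, $\sigma$ violates at most $3pk$ arcs of the kept segments. By Lemma 2.1 we can therefore list $N^{O(k)}$ labeled sets $Q$, one of which extends to a configuration of energy at most $\mathrm{OPT}+\delta E(y)$.

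*Recursion.* For each labeled set, recurse on the components of $G'-Q$. If the recursive calls have ratio $\alpha\le2$, the best result has energy at most $\alpha(\mathrm{OPT}+\delta E(y))$. Iterating on $y$ polynomially many times, as in Section 4.1, gives ratio $\alpha(1+5\delta)$.

The recursion has depth at most $d$, so the final ratio is at most $(1+5\delta)^d\le1+\epsilon$. The running time is $N^{O(kd)}=N^{O(\epsilon^{-1}\log^2N)}$. ∎

## 5 Conclusion

For renamable families, the zero sets alone separate the energies that have approximation schemes on planar and minor-free graphs from those that cannot be approximated at all.

The schemes cannot extend to the last class in Wang's theorem, graphs with boundedly many crossings per edge. Subdividing each term with equality constraints of the same weight preserves the optimum, and turns any graph into one with at most one crossing per edge.

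Our efficient scheme is randomized, its polynomial has very large degree, and it covers only constraints on planar graphs. We do not know whether the running time in Theorem 1.3 can be made polynomial.
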